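\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[utf8]{inputenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem*{hyp}{Hypothesis}

\title{A short proof of the strong approximation of the raking-ratio empirical process with learned information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Albertus proved that an empirical process, raked finitely many times towards estimated marginals, can be coupled with a Gaussian process at an explicit rate. We derive this theorem in about one page from the case without raking. The argument is a deterministic inequality, proved by a single induction. It needs no deviation bound for raked processes, no lower bound on the random denominators and no comparison with raking towards the true marginals. The case without raking is a result of Berthet and Mason, on which the original proof also rests. In the appendix we reprove it without Zaitsev's theorem.\\

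\noindent \textit{Keywords:} raking ratio, empirical processes, strong approximation, auxiliary information, Gaussian coupling.\\

\noindent \textit{MSC Classification:} 60F15, 60F17, 62G20.
\end{abstract}

\section{Introduction}

\textbf{Description.} A step of the raking-ratio method takes a probability measure and a finite partition, and rescales the measure on each cell so that the cells receive prescribed masses. One starts from the empirical measure and runs through several partitions. When the prescribed masses are frequencies observed in other, larger samples, the auxiliary information is said to be learned. The main theorem of Albertus~\cite[Theorem 2.1]{Alb} bounds the uniform distance between the resulting empirical process and a Gaussian process. This note gives a simpler proof of it.\medskip

\noindent \textbf{Literature.} The method goes back to Deming and Stephan~\cite{DS}, and linearizing its steps recursively is an old idea in survey sampling -- see Bankier~\cite{Ban}. The known proof of the theorem has three layers. Berthet and Mason~\cite{BM} coupled the ordinary empirical process with a Brownian bridge by means of a theorem of Zaitsev~\cite{Zai}. Albertus and Berthet~\cite[Proposition 3 and Theorem 2.1]{AB} then obtained a deviation inequality and a strong approximation for the process raked towards the true marginals. Finally, Albertus~\cite{Alb} proved a deviation inequality for the process with learned information, and compared the two raked processes by a further induction.

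The closest later work that we know is that of Liu, Mehta, Pal and Harchaoui~\cite{LMPH}. They bound the mean squared error of one raked mean in a finite two-way table, also with misspecified marginals. They expand this mean into a linear term and remainders, which they control through information inequalities for the ratios and a second recursion. Their constants are polynomial in the number of steps, whereas ours, like those of~\cite{Alb,AB}, are exponential.\medskip

\noindent \textbf{The simplification.} We compare the process with learned information directly with its Gaussian counterpart, using two observations. First, a ratio step can be written in terms of the conditional means of the current measure. These are bounded however small the masses of the cells are, so no random denominator has to be estimated. Second, the only nonlinear error term is controlled by the error at the previous step and the squared norm of the \emph{Gaussian} process. Hence no tail bound is needed for any raked process. The outcome is Proposition~\ref{ProDet}, which replaces the second and third layers above. No result about raking is quoted.\medskip

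\noindent \textbf{Organization.} Section~\ref{SecNot} fixes the notation, Section~\ref{SecRes} states the results and Section~\ref{SecProof} proves them. Appendices~\ref{AppVec} and~\ref{AppBM} reprove the first layer from standard inequalities. A reader who takes~\cite{BM} for granted, as~\cite{Alb,AB} do, can skip them.

\section{Results of the paper}

\subsection{Main notation}\label{SecNot}

\textbf{Framework.} The variables $X_1,X_2,\dots$ are independent with law $P$ on a measurable space $(\mathcal{X},\mathcal{A})$. We put $\mathbb{P}_n=n^{-1}\sum_{i\leq n}\delta_{X_i}$ and $\alpha_n=\sqrt{n}(\mathbb{P}_n-P)$. Sets are identified with their indicators. For a probability measure $Q$ we write $Q(f)=\int f\,dQ$ and $Q(f|A)=Q(f\mathds{1}_A)/Q(A)$, and $d_Q$ is the $L^2(Q)$ distance.

Fix $N_0\in\mathbb{N}$ and finite measurable partitions $\mathcal{A}^{(1)},\dots,\mathcal{A}^{(N_0)}$ of $\mathcal{X}$. Their cells have positive probability, say $P(A)\geq p$ with $p\in(0,1]$. Thus each partition has at most $1/p$ cells.\medskip

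\noindent \textbf{Class of functions.} Let $\mathcal{F}$ be a class of measurable functions bounded in absolute value by $M\geq1$. It is pointwise measurable: each of its elements is the pointwise limit of a sequence in a fixed countable subclass. Its covering or bracketing numbers obey one of the following bounds for $0<\varepsilon<1$.

\begin{hyp}[VC]
There are $c_0,\nu_0>0$ such that $N(\mathcal{F},\varepsilon,d_Q)\leq c_0\varepsilon^{-\nu_0}$ for every discrete probability measure $Q$.
\end{hyp}
\begin{hyp}[BR]
There are $b_0>0$ and $r_0\in(0,1)$ such that $\log N_{[\,]}(\mathcal{F},\varepsilon,d_P)\leq b_0^2\varepsilon^{-2r_0}$.
\end{hyp}

\noindent The law of large numbers, applied to finite separated families, extends (VC) to all $Q$ with a larger $c_0$. The rate attached to the class is
\[
v_n=\begin{cases}
n^{-1/(2+5\nu_0)}(\log n)^{(4+5\nu_0)/(4+10\nu_0)}&\text{under (VC)},\\
(\log n)^{-(1-r_0)/(2r_0)}&\text{under (BR)}.
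\end{cases}
\]
As in~\cite{Alb,AB} we enlarge the class. Let $\mathcal{B}$ be the finite algebra generated by the partitions, and set
\[
\mathcal{H}=\{f\mathds{1}_B: f\in\mathcal{F}\cup\{1\},\ B\in\mathcal{B}\},\qquad \|G\|=\sup_{f\in\mathcal{H}}|G(f)|.
\]
The class $\mathcal{H}$ contains $\mathcal{F}$ and the indicators of the cells, and is stable under multiplication by these indicators. It is bounded by $M$ and pointwise measurable. Multiplication by $\mathds{1}_B$ preserves order and contracts each $d_Q$, so $\mathcal{H}$ satisfies the same hypothesis as $\mathcal{F}$ with the same exponent.\medskip

\noindent \textbf{Gaussian processes.} Under either hypothesis $\mathcal{H}$ is $d_P$-totally bounded and $P$-Donsker~\cite[Section 2.5]{VW}. The $P$-Brownian bridge $\mathbb{G}$, the centered Gaussian process with covariance $P(fg)-P(f)P(g)$, is therefore a random element of the separable Banach space of $d_P$-uniformly continuous functions on $\mathcal{H}$. For any bounded map $G:\mathcal{H}\to\mathbb{R}$, put $G^{(0)}=G$ and
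\begin{align}\label{DefG}
G^{(N)}(f)=G^{(N-1)}(f)-\sum_{A\in\mathcal{A}^{(N)}}G^{(N-1)}(A)\,P(f|A).
\end{align}
For $G=\mathbb{G}$ this is the raked bridge of~\cite{AB}. The suprema of processes considered below can be restricted to countable classes by dominated convergence, so they are measurable.\medskip

\noindent \textbf{Auxiliary information.} For $1\leq N\leq N_0$, let $(\mathbb{P}'_N(A))_{A\in\mathcal{A}^{(N)}}$ be the frequencies of the cells in a sample from $P$ of size $n_N=n_N(n)\geq n$. These samples may depend on each other and on $(X_i)$ in any way. Put
\[
n_{(N_0)}=\min_{1\leq N\leq N_0}n_N,\qquad
\Delta_n=\sqrt{n}\max_{1\leq N\leq N_0}\ \max_{A\in\mathcal{A}^{(N)}}|\mathbb{P}'_N(A)-P(A)|,
\]
with $n_{(0)}=\infty$ and $\Delta_n=0$ if $N_0=0$. The raked measures and processes are given by $\widetilde{\mathbb{P}}_n^{(0)}=\mathbb{P}_n$ and
\begin{align}\label{DefP}
\widetilde{\mathbb{P}}_n^{(N)}(f)=\sum_{A\in\mathcal{A}^{(N)}}\mathbb{P}'_N(A)\,\widetilde{\mathbb{P}}_n^{(N-1)}(f|A),
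\qquad \widetilde{\alpha}_n^{(N)}=\sqrt{n}(\widetilde{\mathbb{P}}_n^{(N)}-P).
\end{align}
Let $\Omega_n$ be the event that $\mathbb{P}_n(A)>0$ and $\mathbb{P}'_N(A)>0$ for all $1\leq N\leq N_0$ and $A\in\mathcal{A}^{(N)}$. On $\Omega_n$ each step is well defined and yields a probability measure with the same null sets as $\mathbb{P}_n$. Outside $\Omega_n$ we count the approximation error as infinite, so that no convention about empty cells matters.

\subsection{Main results}\label{SecRes}

The first statement is deterministic. It holds for every $n$, with no smallness assumption.

\begin{pro}\label{ProDet}
On $\Omega_n$, for every bounded $G:\mathcal{H}\to\mathbb{R}$ and $0\leq N\leq N_0$,
\[
\|\widetilde{\alpha}_n^{(N)}-G^{(N)}\|\leq\left(\frac{6M^2}{p^2}\right)^{N}\left(\|\alpha_n-G\|+\frac{\|G\|^2}{\sqrt{n}}+\Delta_n\right).
\]
\end{pro}

\noindent The second one involves neither raking nor auxiliary information.

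\begin{pro}[{Berthet and Mason~\cite[Propositions 1 and 2]{BM}}]\label{ProBM}
For each $\lambda>1$ there is $d_1>0$ such that, for every large $n$, some coupling of $(X_1,\dots,X_n)$ and $\mathbb{G}$ satisfies $\mathbb{P}(\|\alpha_n-\mathbb{G}\|>d_1v_n)\leq n^{-\lambda}$.
\end{pro}

\noindent Together they give the strong approximation.

\begin{thm}\label{Thm}
Let $\theta>0$. There are $d_0,n_0>0$ and versions $\mathbb{G}_n$ of $\mathbb{G}$, defined on one extension of the space carrying $(X_i)$ and the auxiliary samples, such that for all $n>n_0$,
\[
\mathbb{P}\left(\max_{0\leq N\leq N_0}\|\widetilde{\alpha}_n^{(N)}-\mathbb{G}_n^{(N)}\|>d_0\left(v_n+\sqrt{\frac{n\log n}{n_{(N_0)}}}\right)\right)<\frac{1}{n^{\theta}},
\]
where $\mathbb{G}_n^{(N)}$ is given by~\eqref{DefG} with $G=\mathbb{G}_n$.
\end{thm}

\noindent Since $\mathcal{F}\subset\mathcal{H}$, the case $\theta=2$ gives Theorem 2.1 of~\cite{Alb} in full. As a by-product, Appendix~\ref{AppBM} shows that under (VC) one may replace $v_n$ by $n^{-\zeta}$ for any $0<\zeta<1/(2+3\nu_0)$.

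\section{Proof}\label{SecProof}

\subsection{Proof of Proposition~\ref{ProDet}}

Let $\kappa=M/p\geq1$ and
\[
e_N=\|\widetilde{\alpha}_n^{(N)}-G^{(N)}\|,\qquad u_N=e_N+\frac{\|G^{(N)}\|^2}{\sqrt{n}}+\Delta_n.
\]
It suffices to show that $u_N\leq6\kappa^2u_{N-1}$ for $1\leq N\leq N_0$. Write $Q=\widetilde{\mathbb{P}}_n^{(N-1)}$, $a=\sqrt{n}(Q-P)$ and $g=G^{(N-1)}$, and let $f\in\mathcal{H}$. Sums run over the at most $1/p$ cells $A$ of $\mathcal{A}^{(N)}$.

Since $Q(f)=\sum Q(A)Q(f|A)$, definition~\eqref{DefP} reads
\[
\widetilde{\alpha}_n^{(N)}(f)=a(f)+\sum\big[\sqrt{n}(\mathbb{P}'_N-P)(A)-a(A)\big]Q(f|A).
\]
Subtracting~\eqref{DefG} gives
\begin{align}
(\widetilde{\alpha}_n^{(N)}-G^{(N)})(f)&=(a-g)(f)-\sum g(A)\big[Q(f|A)-P(f|A)\big]\notag\\
&\quad+\sum\big[\sqrt{n}(\mathbb{P}'_N-P)(A)-(a-g)(A)\big]Q(f|A).\label{Identity}
\end{align}
As $Q$ is a probability measure, $|Q(f|A)|\leq M$. Therefore
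\[
|Q(f|A)-P(f|A)|=\frac{|a(f\mathds{1}_A)-a(A)Q(f|A)|}{\sqrt{n}\,P(A)}\leq\frac{2\kappa\|a\|}{\sqrt{n}},
\]
and~\eqref{Identity} yields
\[
e_N\leq(1+\kappa)e_{N-1}+\frac{2\kappa}{p}\,\frac{\|a\|\,\|g\|}{\sqrt{n}}+\kappa\Delta_n.
\]
The inequality $xy\leq y^2+x(x-y)$ and the trivial bound $\|a\|\leq2M\sqrt{n}$ give $\|a\|\,\|g\|\leq\|g\|^2+2M\sqrt{n}\,e_{N-1}$. Hence
\[
e_N\leq6\kappa^2e_{N-1}+2\kappa^2\frac{\|g\|^2}{\sqrt{n}}+\kappa\Delta_n.
\]
Finally $\|G^{(N)}\|^2\leq4\kappa^2\|g\|^2$ by~\eqref{DefG}, so $u_N\leq6\kappa^2u_{N-1}$.\qed

\subsection{Proof of Theorem~\ref{Thm}}

\textbf{Step 1.} We use the transfer theorem~\cite[Theorem 6.10]{Kal}: if $\eta$ takes values in a Polish space, $\xi'$ has the law of $\xi$, and $U$ is uniform on $[0,1]$ and independent of $\xi'$, then some measurable function $\eta'$ of $(\xi',U)$ makes $(\xi',\eta')$ distributed as $(\xi,\eta)$.

Let $\lambda=\theta+1$ and adjoin an independent uniform variable to the given space. Transferring the coupling of Proposition~\ref{ProBM} for each large $n$, with $\xi'=(X_1,\dots,X_n)$, we obtain versions $\mathbb{G}_n$ such that
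\[
\mathbb{P}(\|\alpha_n-\mathbb{G}_n\|>d_1v_n)\leq n^{-\lambda}.
\]

\noindent \textbf{Step 2.} By Borell's inequality~\cite[Proposition A.2.1]{VW}, the supremum norm of a bounded separable centered Gaussian process with variances at most $\sigma^2$ has a finite mean, and exceeds it by more than $\sigma\sqrt{2t}$ with probability at most $2e^{-t}$. Thus
\[
\mathbb{P}\big(\|\mathbb{G}_n\|>\mathbb{E}\|\mathbb{G}\|+M\sqrt{2\lambda\log n}\big)\leq2n^{-\lambda}.
\]
There are at most $N_0/p$ cells in all. Each obeys Hoeffding's bound $\mathbb{P}(|\mathbb{P}'_N(A)-P(A)|>t)\leq2e^{-2n_Nt^2}$, and each is missed by a sample of size at least $n$ with probability at most $(1-p)^n$. So
\[
\mathbb{P}\left(\Delta_n>\sqrt{\frac{\lambda n\log n}{n_{(N_0)}}}\right)\leq\frac{2N_0}{p}\,n^{-\lambda},
\qquad \mathbb{P}(\Omega_n^c)\leq\frac{2N_0}{p}(1-p)^n.
\]
These four events have total probability $O(n^{-\lambda})$, which is less than $n^{-\theta}$ for large $n$. Outside them, Proposition~\ref{ProDet} with $G=\mathbb{G}_n$ gives
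\[
\max_{0\leq N\leq N_0}\|\widetilde{\alpha}_n^{(N)}-\mathbb{G}_n^{(N)}\|\leq C\left(v_n+\frac{\log n}{\sqrt{n}}+\sqrt{\frac{n\log n}{n_{(N_0)}}}\right)
\]
with $C$ independent of $n$. Since $(\log n)/\sqrt{n}=o(v_n)$, the theorem follows.\qed

\appendix

\section{A Gaussian coupling for bounded vectors}\label{AppVec}

The deep ingredient of~\cite{BM} is Zaitsev's coupling, which has exponential tails. Proposition~\ref{ProBM} only asks for polynomial tails, and the following moment bound is enough. Write $|\cdot|$ for the Euclidean norm and $W_q(S,T)$ for the minimum of $(\mathbb{E}|S-T|^q)^{1/q}$ over all couplings of $S$ and $T$.

\begin{lem}\label{LemW}
Let $q\geq2$ and let $Y_1,\dots,Y_n$ be i.i.d.\ centered vectors of $\mathbb{R}^d$ with covariance $\Sigma$ and $|Y_i|\leq b$. Let $Z_1,\dots,Z_n$ be i.i.d.\ $\mathcal{N}(0,\Sigma)$. Then, with $C$ depending only on $q$,
\[
W_q(Y_1+\dots+Y_n,\ Z_1+\dots+Z_n)\leq Cbd\,(1+\log n).
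\]
\end{lem}

\noindent Bounds of this kind are known, and we claim no novelty for the statement -- see~\cite{Zhai,Bon,FSWW}. We follow Zhai~\cite{Zhai}, who treats $q=2$, in replacing the summands one at a time. Each replacement is estimated by Moser's linear interpolation of densities, which Chen and Niles-Weed~\cite{CNW} applied to Gaussian-smoothed laws with matching moments -- see also~\cite{Pey}.

The tool is the Benamou--Brenier inequality~\cite[Theorem 8.3.1]{AGS}. Let $(\mu_t)_{0\leq t\leq1}$ be a weakly continuous path of probability measures with finite $q$-th moments. If a Borel vector field $\psi_t$ satisfies $\frac{d}{dt}\int\varphi\,d\mu_t=\int\nabla\varphi\cdot\psi_t\,d\mu_t$ for all $\varphi\in C_c^\infty(\mathbb{R}^d)$, then
\begin{align}\label{BB}
W_q(\mu_0,\mu_1)\leq\int_0^1\|\psi_t\|_{L^q(\mu_t)}\,dt.
\end{align}

\begin{proof}
\textbf{Step 1.} By scaling we take $b=1$, so that $\operatorname{tr}\Sigma\leq1$. Let $Z_0\sim\mathcal{N}(0,8qI)$, take all the vectors independent, and set
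\[
S_k=Z_0+Z_1+\dots+Z_k+Y_{k+1}+\dots+Y_n.
\]
Removing $Z_0$ from $S_0$ and $S_n$ costs at most $C\sqrt{d}$ in $W_q$, so it suffices to prove $W_q(S_{k-1},S_k)\leq Cd/k$. Adding a common independent vector does not increase $W_q$. We are thus reduced to showing
\begin{align}\label{OneStep}
W_q(V+Y,V+Z)\leq Cd/k,
\end{align}
where $Y=Y_k$, $Z=Z_k$, and $V=Z_0+\dots+Z_{k-1}$ has law $\gamma=\mathcal{N}(0,\Gamma)$ with $\Gamma=8qI+(k-1)\Sigma$. Put $|y|_\Gamma^2=y\cdot\Gamma^{-1}y$. Since $\Gamma\succeq8qI$ and $\Gamma\succeq k\Sigma$,
\[
\tau:=\mathbb{E}|Y|_\Gamma^2=\mathbb{E}|Z|_\Gamma^2=\operatorname{tr}(\Gamma^{-1}\Sigma)\leq\min\left(\frac{1}{8q},\frac{d}{k}\right).
\]

\noindent \textbf{Step 2.} The density of $V+y$ with respect to $\gamma$ is
\[
\ell_y(x)=\exp\big(x\cdot\Gamma^{-1}y-|y|_\Gamma^2/2\big).
\]
For $U\in\{Y,Z\}$, the density of $V+U$ is $\rho_U(x)=\mathbb{E}\,\ell_U(x)$, and Jensen's inequality gives $\rho_U\geq e^{-\tau/2}\geq1/2$. For $\varphi\in C_c^\infty(\mathbb{R}^d)$,
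\[
\mathbb{E}\varphi(V+U)-\mathbb{E}\varphi(V)=\int_0^1\mathbb{E}[U\cdot\nabla\varphi(V+tU)]\,dt=\int\nabla\varphi\cdot w_U\,d\gamma,
\]
where $w_U(x)=\int_0^1\mathbb{E}[U\ell_{tU}(x)]\,dt$. So~\eqref{BB} applies to $\mu_t=\rho_t\gamma$ and $\psi_t=(w_Z-w_Y)/\rho_t$, where $\rho_t=(1-t)\rho_Y+t\rho_Z\geq1/2$. It gives
\begin{align}\label{Flow}
W_q(V+Y,V+Z)\leq2\|w_Z-w_Y\|_{L^q(\gamma)}.
\end{align}

\noindent \textbf{Step 3.} Write $\ell_y(x)=1+x\cdot\Gamma^{-1}y+r_y(x)$ and $s=|y|_\Gamma$. Under $\gamma$, the remainder $r_y$ is distributed as $e^{s\xi-s^2/2}-1-s\xi$ with $\xi$ standard normal. Hence
\[
\|r_y\|_{L^q(\gamma)}\leq Cs^2e^{qs^2/2}.
\]
For $s\leq1$ this follows from Taylor's formula in $s$, the second derivative $((\xi-s)^2-1)e^{s\xi-s^2/2}$ being bounded in $L^q$. For $s\geq1$ it follows from $\|e^{s\xi-s^2/2}\|_{L^q}=e^{(q-1)s^2/2}$ and the triangle inequality.

The terms $1+x\cdot\Gamma^{-1}y$ contribute $\frac12\Sigma\Gamma^{-1}x$ to both $w_Y$ and $w_Z$. By Minkowski's inequality,
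\[
\|w_Z-w_Y\|_{L^q(\gamma)}\leq C\sum_{U\in\{Y,Z\}}\mathbb{E}\big[|U|\,|U|_\Gamma^2\,e^{q|U|_\Gamma^2/2}\big].
\]
The term $U=Y$ is at most $C\tau$, because $|Y|\leq1$ and $q|Y|_\Gamma^2\leq1/8$. So is the term $U=Z$, by H\"older's inequality with exponents $4,2,4$ and the Gaussian bounds
\[
\mathbb{E}|Z|^4\leq3,\qquad\mathbb{E}|Z|_\Gamma^4\leq3\tau^2,\qquad\mathbb{E}e^{2q|Z|_\Gamma^2}\leq(1-4q\tau)^{-1/2}\leq\sqrt{2}.
\]
These bounds come from Jensen's inequality: after diagonalization, $|Z|^2$ and $|Z|_\Gamma^2$ equal their means times convex combinations of squared standard normal variables. Now~\eqref{Flow} and $\tau\leq d/k$ give~\eqref{OneStep}.
\end{proof}

\section{Proof of Proposition~\ref{ProBM}}\label{AppBM}

We discretize the class as in~\cite{BM}, with Lemma~\ref{LemW} in place of Zaitsev's theorem. See~\cite{CMU} for the same scheme with Yurinskii's coupling. Constants $C$ do not depend on $n$, and $n$ is large.\medskip

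\noindent \textbf{Step 1.} Let $H(s)$ be the bound on the covering or bracketing numbers of $\mathcal{H}$ at scale $s$ provided by (VC) or (BR). For $\varepsilon\in(0,1)$, put $J=\int_0^\varepsilon\sqrt{1+\log H(s)}\,ds$ and pick a maximal family $h_1,\dots,h_d\in\mathcal{H}$ with mutual $d_P$-distances at least $\varepsilon$. Then $d\leq H(\varepsilon/3)$, and for any coupling
\begin{align}\label{Split}
\|\alpha_n-\mathbb{G}\|\leq\max_{j\leq d}|\alpha_n(h_j)-\mathbb{G}(h_j)|+\omega(\alpha_n)+\omega(\mathbb{G}),
\end{align}
where $\omega(G)=\sup\{|G(f)-G(g)|:f,g\in\mathcal{H},\ d_P(f,g)<\varepsilon\}$.

Under (VC), take $\varepsilon=n^{-\zeta}$ with $0<\zeta<1/(2+3\nu_0)$, so that $d\leq Cn^{\zeta\nu_0}$ and $J\leq C\varepsilon\sqrt{\log(1/\varepsilon)}$. Under (BR), where $J\leq C\varepsilon^{1-r_0}$, take $\varepsilon=K(\log n)^{-1/(2r_0)}$ with $K$ so large that $d\leq n^{1/6}$. In both cases there is $\eta>0$ such that
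\begin{align}\label{Choice}
J\leq C\varepsilon\sqrt{\log n},\qquad n^{-1/2}\leq d^{3/2}n^{-1/2}\leq C\varepsilon n^{-\eta}.
\end{align}

\noindent \textbf{Step 2.} Apply Lemma~\ref{LemW} to $Y_i=(h_j(X_i)-P(h_j))_{j\leq d}$, with $b=2M\sqrt{d}$ and a fixed $q>\max(2,\lambda/\eta)$. By the transfer theorem we first attach the Gaussian vector to the sample, and then extend this vector, divided by $\sqrt{n}$, to a version of $\mathbb{G}$. By~\eqref{Choice}, the maximum in~\eqref{Split} has $L^q$ norm at most $C\varepsilon n^{-\eta}\log n$. By Markov's inequality it exceeds $\varepsilon$ with probability $o(n^{-\lambda})$.\medskip

\noindent \textbf{Step 3.} The class $\{f-g:f,g\in\mathcal{H},\ d_P(f,g)<\varepsilon\}$ is pointwise measurable and bounded by $2M$. Its elements have second moments less than $\varepsilon^2$, and its covering or bracketing numbers at scale $s$ are at most $H(s/2)^2$. The local maximal inequality (\cite[Theorem 2.1]{VW11} under (VC), \cite[Lemma 3.4.2]{VW} under (BR)) and Dudley's bound~\cite[Corollary 2.2.8]{VW} state that
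\[
\mathbb{E}\,\omega(\alpha_n)\leq CJ\left(1+\frac{MJ}{\varepsilon^2\sqrt{n}}\right),\qquad\mathbb{E}\,\omega(\mathbb{G})\leq CJ.
\]
Talagrand's inequality~\cite[Theorem 3]{Mas} and Borell's inequality state that, outside an event of probability at most $3e^{-t}$,
\[
\omega(\alpha_n)\leq C\left(\mathbb{E}\,\omega(\alpha_n)+\varepsilon\sqrt{t}+\frac{Mt}{\sqrt{n}}\right),\qquad
\omega(\mathbb{G})\leq\mathbb{E}\,\omega(\mathbb{G})+\varepsilon\sqrt{2t}.
\]
For $t=(\lambda+1)\log n$, both right-hand sides are at most $C\varepsilon\sqrt{\log n}$ by~\eqref{Choice}. Hence~\eqref{Split} gives
\[
\mathbb{P}\big(\|\alpha_n-\mathbb{G}\|>C\varepsilon\sqrt{\log n}\big)=o(n^{-\lambda}).
\]
Under (BR) we have $\varepsilon\sqrt{\log n}=Kv_n$. Under (VC), the choice $\zeta=1/(2+5\nu_0)$ gives $\varepsilon\sqrt{\log n}\leq v_n$. This proves Proposition~\ref{ProBM}.\qed\medskip

\noindent Under (VC) the exponent $\zeta$ ranges over an open interval, so the logarithm can be absorbed, and Proposition~\ref{ProBM} holds with $n^{-\zeta}$ in place of $v_n$ for every $0<\zeta<1/(2+3\nu_0)$. So does Theorem~\ref{Thm}, whose proof uses no other property of $v_n$ than $(\log n)/\sqrt{n}=o(v_n)$.

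\end{document}
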